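# Holdout Predictive Checks Without Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A holdout predictive check (HPC) fits a Bayesian model to one part of the data and compares its predictions with the other part, through a diagnostic chosen by the analyst. Its $p$-value is known to be asymptotically uniform when the diagnostic is asymptotically normal, at the root-$n$ rate, around a smooth mean. We replace this assumption with a necessary and sufficient condition. In a smooth model, the HPC is calibrated near the true parameter, for all regular training samples, exactly when the local power function of the diagnostic is translation invariant. We then prove that every diagnostic with a continuous limit law meets the condition at almost every parameter value, whatever its limit, rate and centering. It does so at a given value if the limit is the same under local alternatives. We also treat nonregular and infinite-dimensional models, and diagnostics that involve the parameter. Counterexamples show that the main hypotheses are needed.

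## 1 Introduction

Predictive checks are useful because the analyst decides what to check. A concern about tails suggests the sample maximum, and a concern about shape suggests a goodness-of-fit statistic. A calibration theory should allow the same freedom.

The posterior predictive check (Guttman, 1967; Rubin, 1984) fits and evaluates a model on the same data, and its $p$-value is in general not uniform. The HPC of Moran, Blei and Ranganath (2024) evaluates the model on $m$ held-out observations instead. Their Theorem 1 states that its $p$-value is asymptotically uniform, or *calibrated*, if the posterior is asymptotically normal and the diagnostic $d_m$ satisfies

$$\sqrt m\,\{d_m(\mathbf y)-\nu(\theta)\}/\sigma(\theta)\rightsquigarrow N(0,1)\tag{1}$$

with $\nu$ continuously differentiable. This excludes extremes, degenerate $U$-statistics, heavy-tailed averages and cube-root estimators. The authors study calibration beyond (1) by simulation only.

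This paper removes (1). Theorem 1 characterizes the diagnostics for which the HPC is calibrated. Theorem 2 shows that (1) can be replaced by

$$\{d_m(\mathbf y)-b_m(\theta)\}/a_m(\theta)\rightsquigarrow G_\theta\quad\text{under }\theta,\tag{2}$$

for any continuous distribution function $G_\theta$ and any constants $a_m(\theta)>0$ and $b_m(\theta)$. None of these needs to be smooth in $\theta$. Theorem 3 also removes normality of the posterior, and Theorem 4 treats diagnostics that involve the parameter.

Section 2 defines the check and the new condition. Section 3 states the theorems, and Section 4 compares diagnostics for which calibration fails. Section 5 lists open questions. Proofs are in Appendix A.

### 1.1 Related work

Assumption (1) comes from Robins, van der Vaart and Ventura (2000). Li and Huggins (2022) independently proposed the HPC as the split predictive check. They allow unequal splits, compute power, bound the rate of convergence, and treat one realized diagnostic. Dutta and Moran (2026) extend the check to aggregated posteriors. The calibration theorems in both papers require asymptotically normal diagnostics. Shen and Tokdar (2025) treat the Kolmogorov–Smirnov statistic, for the check without a holdout.

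Theorem 1 is related to predictive probability matching. Severini, Mukerjee and Ghosh (2002) show that group structure gives exact matching, and our sufficiency argument is a local version of that idea. The divergence equation in our necessity proof is a weak form of the matching equation of Datta, Mukerjee, Ghosh and Sweeting (2000); see also Sweeting (2008). Those papers seek a prior that calibrates the prediction of one observation. Here the holdout grows with the training sample and the question is which statistics are calibrated. Lindley (1958) is an early example of deriving group structure from matching.

Theorem 2 rests on a rigidity lemma for location-scale families. Its pure location case is close to van der Vaart's (1991) result that regular estimability implies differentiability. Passing from pointwise limits to local limits almost everywhere is an idea of Le Cam and Bahadur (see van der Vaart, 1998, Section 8.6). Theorem 3 builds on the prequential argument of Dawid (1984) and the martingale argument of Doob (1949).

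## 2 Holdout Predictive Checks and Stationary Power

Given $\theta$, the holdout $\mathbf y^{\rm new}$ has law $P_{m,\theta}$, measurable in $\theta$, and is independent of the training data $\mathbf y^{\rm obs}$. The main case is an i.i.d. sample split into $m$ holdout and $n$ training observations. Limits are taken as $m\to\infty$.

Let $U$ be an independent uniform variable, used to break ties. If $\theta$ were known, the diagnostic would give the $p$-value

$$\pi_m(\theta)=P_{m,\theta}\{d_m>d_m(\mathbf y^{\rm new})\}+U\,P_{m,\theta}\{d_m=d_m(\mathbf y^{\rm new})\}.$$

**Definition 1 (HPC).** With $\Pi(\cdot\mid\mathbf y^{\rm obs})$ the posterior,

$$p_{\rm hpc}=\int\pi_m(\theta)\,\Pi(d\theta\mid\mathbf y^{\rm obs}).$$

Setting $U=1$ gives the original definition. This is the probability that $d_m(\mathbf y^{\rm rep})\ge d_m(\mathbf y^{\rm new})$ for a posterior predictive replicate $\mathbf y^{\rm rep}$.

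Now let $\Theta\subset\mathbb R^k$ be open, fix $\theta_0\in\Theta$, and write $\theta_h=\theta_0+h/\sqrt m$. The level-$\alpha$ test of $\theta_x$ based on $d_m$ has power

$$\beta_m(x,x';\alpha)=\Pr\nolimits_{\theta_{x'}}\{\pi_m(\theta_x)\le\alpha\}$$

against $\theta_{x'}$.

**Definition 2 (Stationary power).** The diagnostic has *stationary power* at $\theta_0$ if

$$\beta_m(x,x+h;\alpha)-\beta_m(0,h;\alpha)\to0\qquad\text{for all }x,h\in\mathbb R^k,\ \alpha\in(0,1).$$

Thus the diagnostic may respond to a small change in $\theta$, but the response must not depend on where the change starts. No limit law is required.

### 2.1 Example

Take a location model $y_i=\theta+\varepsilon_i$ and a diagnostic with $d_m(\mathbf y+t)=d_m(\mathbf y)+t$. Examples are the maximum, the midrange, and the midpoint of the shortest half of the sample. Then $\beta_m(x,x+h;\alpha)$ does not depend on $x$, so power is stationary at every $\theta_0$. In a smooth location model, Theorem 1 below therefore calibrates all these checks, although they generally violate (1).

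## 3 The limiting distribution of HPC $p$-values

We use two standard regularity conditions, stated precisely in Appendix A. Condition (R1) is local asymptotic normality of the holdout at $\theta_0$. Condition (R2) at $h$ is a Bernstein–von Mises property of the training data under $\theta_h$, with posterior covariance $\Sigma/m$.

A sequence of training experiments is *regular with covariance* $\Sigma$ if (R2) holds at every $h$. Under the usual conditions, an i.i.d. split with $m/n\to s\in(0,\infty)$ is regular with $\Sigma=sI(\theta_0)^{-1}$. Other covariances arise when the training and holdout designs differ, as in regression.

**Theorem 1.** *Assume (R1), and let $d_m$ be any sequence of real-valued statistics.*

*(a) If $d_m$ has stationary power at $\theta_0$ and (R2) holds at $h$, then $p_{\rm hpc}\rightsquigarrow{\rm Uniform}(0,1)$ under $\theta_h$.*

*(b) Conversely, let $\Sigma_1,\dots,\Sigma_J$ be covariance matrices that span the symmetric $k\times k$ matrices. Suppose that, for each $j$ and for arbitrarily small $s>0$, some regular training sequence with covariance $s\Sigma_j$ makes $p_{\rm hpc}$ asymptotically uniform under every $\theta_h$. Then $d_m$ has stationary power at $\theta_0$.*

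So the HPC is calibrated under all $\theta_h$, for all regular training sequences, if and only if power is stationary. When $k=1$, ordinary i.i.d. splits suffice for the converse.

The next theorem shows that having a limit law is enough for stationary power.

**Theorem 2.**

*(a) Assume (R1). Suppose there are a continuous distribution function $G$ and constants $a_{m,h}>0$, $b_{m,h}$ such that $(d_m-b_{m,h})/a_{m,h}\rightsquigarrow G$ under $\theta_h$, for every $h$. Then $d_m$ has stationary power at $\theta_0$.*

*(b) Suppose only that (2) holds at each fixed $\theta$ in a Borel set $B$. Then $d_m$ has stationary power at Lebesgue-almost every $\theta_0\in B$ at which (R1) holds.*

*At these points, if (R2) holds at $h=0$, then $p_{\rm hpc}\rightsquigarrow{\rm Uniform}(0,1)$ under $\theta_0$, however ties are broken.*

Theorem 1 of Moran, Blei and Ranganath corresponds to part (a) with $G=\Phi$, $a_{m,h}=\sigma(\theta_h)/\sqrt m$ and $b_{m,h}=\nu(\theta_h)$. Their proof applies (1) at posterior draws, so (1) has to be read along the sequences $\theta_h$; Section 4.2 shows that this reading is necessary. Even in the normal case, Theorem 2 removes the differentiability assumption on $\nu$.

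Part (b) turns any pointwise limit theorem with a continuous limit into a calibration theorem. The limit may be an extreme-value, stable, Chernoff or weighted $\chi^2$ law. The rate may depend on $\theta$, as it does for Pareto maxima.

### 3.1 Beyond smooth parametric models

Here we drop (R1) and (R2). The observations are i.i.d. from an identifiable model, the sample and parameter spaces are standard Borel, and the prior $\Pi$ is proper. The training size $n=n_m$ tends to infinity at any rate.

**Theorem 3.**

*(a) Let $d_m$ be any diagnostic, possibly depending on $\mathbf y^{\rm obs}$. For $\Pi$-almost every $\theta$, if $p_{\rm hpc}$ converges in distribution under $\theta$, then the limit is uniform.*

*(b) Suppose that, for $\Pi$-almost every $\theta$, (2) holds with measurable $a_m,b_m$, and the posterior law of*

$$\left(\frac{a_m(\theta')}{a_m(\theta)},\ \frac{b_m(\theta')-b_m(\theta)}{a_m(\theta)}\right),\qquad\theta'\sim\Pi(\cdot\mid\mathbf y^{\rm obs}),\tag{3}$$

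*converges in distribution under $\theta$ to some random probability measure on $(0,\infty)\times\mathbb R$. Then the HPC is calibrated at $\Pi$-almost every $\theta$.*

Neither limit needs to be identified, and $\theta$ may be infinite-dimensional. A simple case is the Uniform$(0,\theta)$ model checked with the sample maximum. There the rate is $m$ and both limits are of exponential type.

### 3.2 Diagnostics that involve the parameter

A diagnostic $d_m(\mathbf y,\theta)$ can be used in two ways. The *realized* HPC, following Gelman, Meng and Stern (1996), is

$$\Pr\{d_m(\mathbf y^{\rm rep},\theta)\ge d_m(\mathbf y^{\rm new},\theta)\mid\mathbf y^{\rm obs},\mathbf y^{\rm new}\},$$

where $\theta$ is the posterior draw that generates $\mathbf y^{\rm rep}$. The *plug-in* HPC applies Definition 1 to $d_m(\cdot,\hat\theta)$, where $\hat\theta$ is the training estimator in (R2). Moran, Blei and Ranganath use both constructions in their experiments.

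**Theorem 4.** *Assume (R1), and (R2) at $h=0$.*

*(a) Suppose $d_m(\cdot,\theta_0)$ satisfies the hypothesis of Theorem 2(a). Suppose also that there are constants $c_m(u)$ such that, for every bounded sequence $u_m$,*

$$d_m(\mathbf y,\theta_{u_m})=d_m(\mathbf y,\theta_0)+c_m(u_m)+o_P(a_{m,0})\quad\text{under }\theta_0.$$

*Then the realized HPC is calibrated at $\theta_0$.*

*(b) Suppose there are continuous distribution functions $G_v$ such that $d_m(\mathbf y,\theta_{u_m})\rightsquigarrow G_{u-x}$ under $\theta_{x_m}$ whenever $u_m\to u$ and $x_m\to x$. Then the plug-in HPC is calibrated at $\theta_0$.*

Consider an i.i.d. model that is differentiable in quadratic mean. Part (a) covers every average $m^{-1}\sum_i g(y_i,\theta)$ for which $g(\cdot,\theta_0)$ has positive finite variance and $\theta\mapsto g(\cdot,\theta)$ is continuous at $\theta_0$ in $L^2(P_{\theta_0})$. Indeed, Le Cam's third lemma gives the first hypothesis, and the remainder has variance $o(1/m)$. Subject to these moment conditions, this includes the standardized-residual $\chi^2$ diagnostic and the log-likelihood. Part (b) covers Pearson's statistic on fixed cells of positive probability, for which $G_v$ is noncentral $\chi^2$.

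## 4 A comparison of diagnostics

We now show that the hypotheses are needed. Take $m=n$ and a $N(0,1)$ prior. Calibration requires $\mathrm E\,p_{\rm hpc}\to1/2$.

In the first three examples $y_i\sim N(\theta,1)$. Then $\sqrt m(\bar y^{\rm new}-\theta,\ \bar y^{\rm rep}-\theta)$ converges in total variation to $(Z,\sqrt3Z')$, with $Z,Z'$ independent standard normals. We use

$$\Pr(\sqrt3|Z'|\le|Z|)=\tfrac2\pi\arctan(1/\sqrt3)=\tfrac13.\tag{4}$$

### 4.1 No continuous limit law

Let $d_m=\cos(\epsilon\sqrt m\,\bar y)$. For every $\theta$ there is a subsequence with $\epsilon\sqrt m\,\theta\to0$ modulo $2\pi$. Along it,

$$\mathrm E\,p_{\rm hpc}\to e_\epsilon=\Pr\{\cos(\epsilon\sqrt3Z')\ge\cos(\epsilon Z)\}.$$

By (4), $e_\epsilon\to1/3$ as $\epsilon\to0$. So for small $\epsilon$ calibration fails at every $\theta$.

The diagnostic $1\{y_1>y_2\}+d_m/m$ has a Bernoulli limit, and its mean $p$-value tends to $1/4+e_\epsilon/2$ along the same subsequence. Hence continuity of $G_\theta$ cannot be dropped from Theorem 2.

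### 4.2 The exceptional null set

Let $\psi(z)=\Phi^{-1}(2\Phi(-|z|))$. This function decreases in $|z|$, and $\psi(Z)\sim N(0,1)$. In the manner of Hodges' estimator, put $d_m=\bar y$ if $|\bar y|>m^{-1/4}$, and $d_m=\psi(\sqrt m\,\bar y)/\sqrt m$ otherwise.

Then (1) holds at every fixed $\theta$, with $\nu(\theta)=\theta$ and $\sigma=1$. Yet at $\theta=0$, (4) gives $\mathrm E\,p_{\rm hpc}\to1/3$. So "almost every" in Theorem 2(b) cannot be replaced by "every", even for normal limits.

### 4.3 Realized diagnostics

Let $d_m(\mathbf y,\theta)=-\psi(\sqrt m(\bar y-\theta))$, which is exactly standard normal under $\theta$. For a posterior draw $\theta'$, the variable $\sqrt m(\bar y^{\rm rep}-\theta')$ is $N(0,1)$. Independently, $\sqrt m(\bar y^{\rm new}-\theta')$ tends to $N(0,3)$. By (4), the mean realized $p$-value tends to $1/3$ at every $\theta$.

Asymptotic normality alone therefore does not calibrate a realized check. The plug-in version of this check is calibrated, by Theorem 4(b).

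### 4.4 A nonsmooth model

Let $y_i-\theta$ be standard exponential, and let $f$ be the logistic density. Since $|f'|\le f$,

$$r_x(t)=(1-\partial_x)f(t-\sin x)$$

is a probability density in $t$. Draw $d_m$ from $r_x$ at $x=m\min_i y_i$. The randomness can be taken from the gap between the two smallest observations, which is ancillary and independent of the minimum. Because

$$\int_0^\infty e^{-z}r_{m\theta+z}(t)\,dz=f(t-\sin m\theta),$$

the variable $d_m-\sin m\theta$ is exactly logistic, and (2) holds everywhere.

For a posterior draw $\theta'$, $m(\theta'-\theta)$ converges to a difference $D$ of two independent exponentials. For almost every $\theta$ there is a subsequence with $m\theta\to\pi/2$ modulo $2\pi$. Along it,

$$\mathrm E\,p_{\rm hpc}\to\Pr(W'+\cos D\ge W+1)<1/2,$$

with $W,W'$ independent logistic variables. So calibration in Theorem 2(b) depends on smoothness of the model, and condition (3) cannot be dropped from Theorem 3(b).

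## 5 Discussion

In smooth models, calibration of the HPC is governed by stationary power, and any continuous limit law supplies this property almost everywhere.

Several questions remain. For $k\ge2$, our converse uses training covariances in several directions, and we do not know whether i.i.d. splits alone force stationary power. We give no rates of convergence. Finally, Theorems 1, 2 and 4 keep the dimension fixed, so they do not address regression with more coefficients than observations.

## References

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 882–886.

Datta, G. S., Mukerjee, R., Ghosh, M. and Sweeting, T. J. (2000). Bayesian prediction with approximate frequentist validity. *Ann. Statist.* 28, 1414–1426.

Dawid, A. P. (1984). Statistical theory: the prequential approach. *J. R. Statist. Soc. A* 147, 278–292.

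Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

Dutta, S. and Moran, G. E. (2026). Aggregated posterior predictive checks for generative modeling. arXiv:2609.20999.

Gelman, A., Meng, X.-L. and Stern, H. (1996). Posterior predictive assessment of model fitness via realized discrepancies. *Statist. Sinica* 6, 733–807.

Guttman, I. (1967). The use of the concept of a future observation in goodness-of-fit problems. *J. R. Statist. Soc. B* 29, 83–100.

Li, J. and Huggins, J. H. (2022). Calibrated model criticism using split predictive checks. arXiv:2203.15897.

Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *J. R. Statist. Soc. B* 20, 102–107.

Moran, G. E., Blei, D. M. and Ranganath, R. (2024). Holdout predictive checks for Bayesian model criticism. *J. R. Statist. Soc. B* 86, 194–214. arXiv:1908.00882.

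Robins, J. M., van der Vaart, A. and Ventura, V. (2000). Asymptotic distribution of P values in composite null models. *J. Amer. Statist. Assoc.* 95, 1143–1156.

Rubin, D. B. (1984). Bayesianly justifiable and relevant frequency calculations for the applied statistician. *Ann. Statist.* 12, 1151–1172.

Severini, T. A., Mukerjee, R. and Ghosh, M. (2002). On an exact probability matching property of right-invariant priors. *Biometrika* 89, 952–957.

Shen, Y. and Tokdar, S. (2025). Asymptotically well-calibrated Bayesian $p$-value using the Kolmogorov–Smirnov statistic. arXiv:2504.14077.

Sweeting, T. J. (2008). On predictive probability matching priors. *IMS Collections* 3, 46–59.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19, 178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Proofs

**Regularity conditions.**

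**(R1)** There are a positive definite matrix $I=I(\theta_0)$ and statistics $\Delta_m$ such that, under $\theta_0$, $\Delta_m\rightsquigarrow N(0,I)$ and, whenever $h_m\to h$,

$$\log\frac{dP_{m,\theta_{h_m}}}{dP_{m,\theta_0}}=h^\top\Delta_m-\tfrac12h^\top Ih+o_P(1).$$

**(R2) at $h$.** There are an estimator $\hat\theta(\mathbf y^{\rm obs})$ and a positive semidefinite $\Sigma$ with two properties under $\theta_h$. First, $X_m=\sqrt m(\hat\theta-\theta_0)\rightsquigarrow N(h,\Sigma)$. Second, the posterior law of $\sqrt m(\theta-\hat\theta)$ converges weakly to $N(0,\Sigma)$, in probability.

For an i.i.d. split with $m/n\to s\in(0,\infty)$, these conditions hold at every $h$, with $\Sigma=sI^{-1}$, provided that:

- the model is differentiable in quadratic mean at $\theta_0$, with nonsingular information;
- $\theta_0$ can be tested uniformly consistently against the complement of each neighborhood;
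- the prior has a density that is continuous and positive at $\theta_0$.

This follows from van der Vaart (1998, Theorems 7.2 and 10.1) and Le Cam's third lemma. If $m/n\to0$, (R2) holds at $h=0$ with $\Sigma=0$.

**Notation and standard facts.** After a linear reparametrization, $I$ is the identity. For a standard normal vector $Z$, put $L_h=\exp(h^\top Z-h^\top h/2)$. We use three facts.

- *Le Cam's third lemma.* If $(\Delta_m,T_m)\rightsquigarrow(Z,T)$ under $\theta_0$ and $h_m\to h$, then under $\theta_{h_m}$ the limit law of $T_m$ is $A\mapsto\mathrm E[1_A(T)L_h]$.
- *Pólya's theorem.* Weak convergence to a continuous distribution function is uniform.
- *Convergence of types.* If two increasing affine normalizations of one sequence have nondegenerate limits, the maps relating them converge to an increasing affine map, which relates the limits.

Every conclusion of Theorems 1 and 2 may be checked by showing that each subsequence has a further subsequence along which it holds.

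### A.1 Proof of Theorem 1

**Reduction to a limit.** Let $V_m=\pi_m(\theta_0)$, which is uniform under $\theta_0$. Given any subsequence, pass to a further one with $(\Delta_m,V_m)\rightsquigarrow(Z,V)$. This choice does not involve the training data. Define

$$F_h(v)=\mathrm E[1\{V\le v\}L_h].$$

Each $F_h$ is an increasing homeomorphism of $[0,1]$, and $F_0$ is the identity. Differentiating $L_h$ shows that the first two derivatives of $F_h(v)$ in $h$ are bounded uniformly in $(h,v)$. By the third lemma and Pólya's theorem, the distribution function $F_{m,h}$ of $V_m$ under $\theta_h$ converges to $F_h$, uniformly in $v$ and in bounded $h$.

Say that $(d',U')$ exceeds $(d,U)$ if $d'>d$, or if $d'=d$ and $U'<U$. Then $\pi_m(\theta)$ is the probability under $\theta$ of exceeding the observed pair, and $V_m$ is nonincreasing in this order. Hence

$$F_{m,h}(V_m-)\le\pi_m(\theta_h)\le F_{m,h}(V_m).$$

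So $\pi_m(\theta_h)=F_h(V_m)+o(1)$, uniformly in the data and in bounded $h$. It follows that

$$\beta_m(x,x';\alpha)\to F_{x'}(F_x^{-1}(\alpha)).$$

Stationary power along the subsequence is therefore equivalent to

$$F_{x+h}=F_h\circ F_x\qquad\text{for all }x,h.\tag{5}$$

Let $\xi\sim N(0,\Sigma)$ and $H(x,v)=\mathrm E\,F_{x+\xi}(v)$. The maps $x\mapsto F_x(v)$ are uniformly bounded and Lipschitz, so (R2) at $h$ gives $p_{\rm hpc}=H(X_m,V_m)+o_P(1)$. Since $X_m$ and $V_m$ are independent, under $\theta_h$

$$p_{\rm hpc}\rightsquigarrow H(h+\xi,\ F_h^{-1}(U)),\tag{6}$$

with $U$ uniform and independent of $\xi$.

**Part (a).** Put $K(v)=\mathrm E\,F_\xi(v)$. By (5), $H(x,v)=K(F_x(v))$, so the limit in (6) is $K(F_\xi(U))$. Also $F_\xi^{-1}=F_{-\xi}$, and $\xi$ is symmetric. Thus

$$\Pr\{F_\xi(U)\le v\}=\mathrm E\,F_{-\xi}(v)=K(v).$$

As $K$ is continuous, $K(F_\xi(U))$ is uniform.

**Part (b).** With $\nabla$ the gradient in the subscript of $F$, define

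$$\mu(x,\alpha)=(\nabla F_x)(F_x^{-1}(\alpha))=\mathrm E[(Z-x)1\{F_x(V)\le\alpha\}L_x].$$

This function is bounded and continuous. Under the measure tilted by $L_x$, the vector $Z-x$ is standard normal and $F_x(V)$ is uniform. The Gaussian tail bound then gives

$$|\mu(x,\alpha)-\mu(x,\alpha')|\le C\delta\sqrt{\log(e/\delta)},\qquad\delta=|\alpha-\alpha'|.\tag{7}$$

Fix $\alpha$ and $j$, and let $\zeta\sim N(0,\Sigma_j)$. For each $s$ in the hypothesis, define $q_s(x)$ by $\mathrm E\,F_{x+\sqrt s\zeta}(q_s(x))=\alpha$, and put $R_s(x,z)=F_{x+z}(q_s(x))-\alpha$. Then, for all $x$ and $h$,

$$\mathrm E\,R_s(x,\sqrt s\zeta)=0,\qquad\mathrm E\,R_s(h-\sqrt s\zeta,\sqrt s\zeta)=0.$$

The first identity is the definition of $q_s$. The second says that the limit in (6), with $\xi=-\sqrt s\zeta$, is at most $\alpha$ with probability $\alpha$.

Integrate both identities against $\varphi\in C_c^\infty(\mathbb R^k)$, change variables in the second, and subtract:

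$$\mathrm E\int\{\varphi(x+\sqrt s\zeta)-\varphi(x)\}\,R_s(x,\sqrt s\zeta)\,dx=0.\tag{8}$$

Taylor's theorem gives $F_x(q_s(x))=\alpha+O(s)$ uniformly in $x$. Together with (7), this yields

$$R_s(x,\sqrt s\zeta)=\sqrt s\,\zeta^\top\mu(x,\alpha)+O\big(s(1+|\zeta|^2)\big)$$

uniformly in $x$. The first factor in (8) equals $\sqrt s\,\zeta^\top\nabla\varphi(x)$ up to an error $O(s|\zeta|^2)$ in $L^1(dx)$. Dividing (8) by $s$ and letting $s\to0$ gives

$$\int\nabla\varphi(x)^\top\Sigma_j\,\mu(x,\alpha)\,dx=0.$$

The $\Sigma_j$ span the symmetric matrices, so $e_{il}=\partial_i\mu_l+\partial_l\mu_i$ vanishes as a distribution in $x$, for all $i,l$. Then

$$2\partial_i\partial_r\mu_l=\partial_ie_{rl}+\partial_re_{il}-\partial_le_{ir}=0.$$

Hence $\mu(\cdot,\alpha)$ is affine. Being bounded, it is a constant $\mu(\alpha)$.

We have shown that $\nabla F_x(v)=\mu(F_x(v))$. Both $t\mapsto F_{x+th}(v)$ and $t\mapsto F_{th}(F_x(v))$ therefore solve $w'=h^\top\mu(w)$ with $w(0)=F_x(v)$. The reciprocal of the modulus in (7) is not integrable at zero, so Osgood's uniqueness criterion applies. The two solutions agree, and $t=1$ gives (5). ∎

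### A.2 A rigidity lemma

**Lemma 1.** *Let $Z$ be a standard normal vector in $\mathbb R^k$, and let $W$ be a real random variable on the same space with a continuous law. Put $Q_h(A)=\mathrm E[1_A(W)L_h]$. Suppose that, for every $h\in\mathbb R^k$, $Q_h$ is the law of $g_h(W)=a(h)W+b(h)$ with $a(h)>0$. Then, for some $c\in\mathbb R^k$ and $w_0\in\mathbb R$, either*

$$g_h(w)=w+c^\top h\ \text{ for all }h,\qquad\text{or}\qquad g_h(w)=w_0+e^{c^\top h}(w-w_0)\ \text{ for all }h.$$

*In particular, $g_{x+h}=g_x\circ g_h$.*

*Proof.* By convergence of types, $g_h$ is unique and continuous in $h$, and $g_0$ is the identity.

The formula for $Q_h$ also makes sense for $h\in\mathbb C^k$. It defines a complex measure with no atoms, total mass one, and total variation at most $e^{|\operatorname{Im}h|^2/2}$. For bounded measurable $f$, the map $h\mapsto\int f\,dQ_h$ is entire.

**Step 1: $\ell=\log a$ and $b$ extend to entire functions.** For each $h\in\mathbb C^k$, the functionals $f\mapsto\int tf'(t)\,dQ_h$ and $f\mapsto\int f'(t)\,dQ_h$ on $C_c^\infty(\mathbb R)$ are linearly independent. Otherwise, for some $(\lambda,\kappa)\ne0$, the measure $(\lambda t+\kappa)Q_h(dt)$ has zero derivative, and so is a multiple of Lebesgue measure. The multiple is zero, because $Q_h$ is finite and $1/|\lambda t+\kappa|$ is not integrable. Then $Q_h$ is carried by at most one point, which is impossible.

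So at each $h\in\mathbb C^k$, some pair of real test functions $f_1,f_2$ makes the matrix

$$A(h)=\Big(\textstyle\int tf_i'\,dQ_h,\ \int f_i'\,dQ_h\Big)_{i=1,2}$$

invertible. At real $h$, this says that $(a,b)\mapsto(\mathrm Ef_i(aW+b))_{i=1,2}$ has an invertible Jacobian at $(a(h),b(h))$. By continuity and the inverse function theorem, $a$ and $b$ are smooth on $\mathbb R^k$.

Differentiating $\int f_i\,dQ_h=\mathrm Ef_i(g_h(W))$ gives, for real $h$ and any pair $f_1,f_2$,

$$\Big(\partial_j\textstyle\int f_i\,dQ_h\Big)_{i=1,2}=A(h)\begin{pmatrix}\lambda_j\\\kappa_j\end{pmatrix},\qquad\lambda_j=\partial_j\ell,\quad\kappa_j=a\,\partial_j(b/a).$$

For each pair, Cramer's rule writes $\lambda_j$ and $\kappa_j$ as ratios of entire functions with denominator $\det A$. The ratios from two pairs agree after cross-multiplication on $\mathbb R^k$, and hence on $\mathbb C^k$. The sets $\{\det A\ne0\}$ cover $\mathbb C^k$, so $\lambda_j$ and $\kappa_j$ extend to entire functions. Integrating along rays from $0$ extends first $\ell$ and then $b/a$.

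**Step 2: if $\ell$ is not constant, the maps $g_h$ have a common real fixed point.** For $h\in\mathbb C^k$ and $w\in\mathbb C$, put $\omega(h)=\operatorname{Im}\ell(h)$ and

$$D_h(w)=\frac{\operatorname{Im}g_h(w)}{|a(h)|}=\operatorname{Im}(e^{i\omega(h)}w)+\frac{\operatorname{Im}b(h)}{|a(h)|}.$$

Where $D_h(w)\ne0$, define

$$C_h(w)=a(h)\int\frac{Q_h(dt)}{t-g_h(w)},\qquad\text{so that}\qquad|C_h(w)|\le\frac{e^{|\operatorname{Im}h|^2/2}}{|D_h(w)|}.\tag{9}$$

This function is jointly holomorphic on each of the sets $\{(h,w):\pm D_h(w)>0\}$. Each set is connected, since $(h,w)\mapsto(h,g_h(w))$ maps it homeomorphically onto $\mathbb C^k$ times a half-plane.

For real $h$ we have $C_h(w)=\mathrm E(W-w)^{-1}$, which is free of $h$. By the identity theorem, all $h$-derivatives of $C$ vanish on both sets. Thus $C_h(w)$ is constant along any path in $h$ on which $D_h(w)$ keeps its sign.

Call $h$ *reachable* if some path from $0$ to $h$ keeps $\omega$ in an interval of length less than $\pi$. Let $\omega_*$ be the midpoint of that interval. For large $r$ and all $w$ near $ire^{-i\omega_*}$, $D$ is positive along the whole path. For $w$ near $-ire^{-i\omega_*}$, it is negative. Intersections of half-planes are connected, so for reachable $h$,

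$$C_h=C_0\quad\text{on }\{D_h>0,\ D_0>0\}\text{ and on }\{D_h<0,\ D_0<0\}.\tag{10}$$

We claim that there are reachable points $h_\pm$ with $\omega(h_\pm)=\pm2\pi/3$. Restrict to a complex line through $0$ on which $\ell$ is not constant. There $\omega$ is a nonconstant harmonic function with $\omega(0)=0$. Let $O$ be the component of $\{\omega>-\pi/6\}$ containing $0$. The function equal to $\omega+\pi/6$ on $O$ and to zero elsewhere is subharmonic and nonconstant on the plane, so it is unbounded above. Follow a path in $O$ from $0$ until $\omega$ first equals $2\pi/3$. This gives $h_+$, and the same argument for $-\omega$ gives $h_-$.

Every $h$ in a small ball of $\mathbb C^k$ around $h_+$ is also reachable. For such $h$, the gradients of the real affine functions $D_0,D_h,D_{h_-}$ are unit vectors about $2\pi/3$ apart. So there are positive weights summing to one with

$$\gamma_0D_0+\gamma_1D_h+\gamma_2D_{h_-}\equiv\delta$$

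for a constant $\delta$.

Suppose $\delta>0$. At every $w$, one of the three functions is at least $\delta$, so their positive half-planes cover $\mathbb C$. The half-planes also share an open set, because all three functions equal $\delta$ at the point where $D_0=D_h=\delta$. By (10), $C_h=C_{h_-}$ on that open set, and hence on $\{D_h>0,D_{h_-}>0\}$.

The functions $C_0,C_h,C_{h_-}$ on these half-planes therefore join into an entire function. It is bounded by (9), and so is constant. But it equals $\mathrm E(W-w)^{-1}$ on the upper half-plane, where it is nonzero and tends to zero along the imaginary axis. This is a contradiction. The negative half-planes rule out $\delta<0$ in the same way.

Hence $\delta=0$. Let $w_0$ be the common zero of $D_0$ and $D_{h_-}$. It is real and does not depend on $h$. Then $D_h(w_0)=0$, so the entire function $h\mapsto g_h(w_0)$ is real on a ball of $\mathbb C^k$. It is therefore constant, equal to $g_0(w_0)=w_0$.

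**Step 3: linearity.** If $\ell$ is constant, then $a\equiv1$. With $\phi$ the characteristic function of $W$, the identity theorem gives

$$e^{iub(h)}\phi(u)=\int e^{iut}\,Q_h(dt)\qquad(h\in\mathbb C^k,\ u\in\mathbb R).$$

Choose $u>0$ with $\phi(u)\ne0$ and apply this at $\pm u$. We obtain

$$u\,|\operatorname{Im}b(h)|\le\tfrac12|\operatorname{Im}h|^2-\log|\phi(u)|.\tag{11}$$

By the Borel–Carathéodory inequality on complex lines, $b$ is a polynomial of degree at most two. So $b(h)=c^\top h+h^\top Mh$, with $c$ real and $M$ real and symmetric. Now $\operatorname{Im}b(x+iv)=c^\top v+2x^\top Mv$, and (11) bounds this uniformly in $x$. Hence $M=0$.

If $\ell$ is not constant, Step 2 gives $g_h(w)=w_0+e^{\ell(h)}(w-w_0)$. Tilting by $L_h$ then shifts the law of $\log|W-w_0|$ by $\ell(h)$. The argument just given shows that $\ell$ is linear. ∎

### A.3 Proof of Theorem 2

**Part (a).** We use the hypothesis only for $h$ in a dense set containing $0$. Put $W_m=(d_m-b_{m,0})/a_{m,0}$, and pass to a subsequence with $(\Delta_m,W_m)\rightsquigarrow(Z,W)$ under $\theta_0$. By the third lemma, $W_m\rightsquigarrow Q_h$ under $\theta_h$, with $Q_h$ as in Lemma 1.

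For $h$ in the dense set, convergence of types shows that $Q_h$ is the law of an increasing affine image $g_h(W)$. The map $h\mapsto Q_h$ is continuous and each $Q_h$ is nondegenerate. A second use of convergence of types therefore extends this to every $h$, and Lemma 1 applies.

By Pólya's theorem, $\pi_m(\theta_x)=1-G(g_x^{-1}(W_m))+o(1)$ uniformly in the data. Under $\theta_{x+h}$ this converges in distribution to

$$1-G\big(g_x^{-1}(g_{x+h}(W))\big)=1-G(g_h(W)).$$

The limit law is free of $x$. It is also continuous, because it is a tilt of the uniform law of $1-G(W)$. This proves stationary power.

The largest atom of $d_m$ under $\theta_0$ tends to zero. By contiguity, the same holds under $\theta_h$, uniformly over bounded $h$. Under (R2), ties thus change $p_{\rm hpc}$ by $o_P(1)$, and Theorem 1(a) gives calibration.

**Part (b).** We first choose the normalization measurably. Let $\mathcal M$ be the weakly open set of laws $\rho$ under which two independent draws coincide with probability less than $1/2$. For $\rho\in\mathcal M$, define $a>0$ and $b$ by

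$$\iint e^{-|t-t'|/a}\,d\rho(t)\,d\rho(t')=\tfrac12,\qquad\int\arctan\frac{t-b}{a}\,d\rho(t)=0.$$

By strict monotonicity, the solutions are unique and weakly continuous in $\rho$. Let $S(\rho)$ be the law of $(T-b)/a$ for $T\sim\rho$, and set $S(\rho)=\delta_0$ outside $\mathcal M$. The map $S$ is continuous on $\mathcal M$ and invariant under increasing affine transformations.

Let $\tau_m(\theta)$ be $S$ applied to the law of $d_m$ under $\theta$. It is measurable in $\theta$, and by (2) it converges on $B$ to the continuous law $\tau(\theta)=S(G_\theta)$. By the theorems of Egorov and Lusin, almost all of $B$ is covered by countably many compact sets $E$ on which $\tau$ is continuous and $\tau_m\to\tau$ uniformly.

Almost every point of $E$ is a Lebesgue density point. Let $\theta_0$ be one at which (R1) holds. The functions $h\mapsto1\{\theta_0+h/\sqrt m\in E\}$ tend to one in measure on every ball. So every subsequence has a further one along which, for almost every $h$, eventually $\theta_h\in E$.

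For these $h$, and for $h=0$, we get $\tau_m(\theta_h)\to\tau(\theta_0)$. This is the hypothesis of part (a) on a dense set, with $G=\tau(\theta_0)$. ∎

### A.4 Proof of Theorem 3

Draw $\theta\sim\Pi$ and then an infinite i.i.d. sequence from $P_\theta$. At stage $m$, train on the first $n_m$ observations, hold out the next $m$, and use a fresh tie-breaker. Call the resulting $p$-value $p_m$. By Fubini's theorem, an almost sure event for this joint law is almost sure under $\Pi$-almost every $\theta$.

**Part (a).** Choose $m_1<m_2<\cdots$ with $n_{m_{j+1}}\ge n_{m_j}+m_j$. Given the training data at stage $m_j$ and the earlier tie-breakers, the holdout has exactly the posterior predictive law. So $p_{m_j}$ is conditionally uniform, while the earlier $p_{m_i}$ are fixed. Hence the $p_{m_j}$ are i.i.d. uniform under the joint law, and their empirical law converges to the uniform law almost surely.

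For $\Pi$-almost every $\theta$, bounded convergence then gives

$$\frac1J\sum_{j\le J}\mathrm E_\theta f(p_{m_j})\to\int_0^1f\qquad\text{for all }f\in C[0,1].$$

Any limit law of $p_m$ under such a $\theta$ is therefore uniform.

**Part (b).** We use two classical facts. Under identifiability, $\theta$ is almost surely a measurable function of the infinite sequence (Doob, 1949). And if uniformly bounded variables $T_m$ tend to zero almost surely, so do their conditional expectations given the first $n_m$ observations (Blackwell and Dubins, 1962, Theorem 2).

Let $\epsilon_m(\theta)$ be the Kolmogorov distance between the two sides of (2). It tends to zero for almost every $\theta$, so the second fact gives

$$\int\epsilon_m(\theta')\,\Pi(d\theta'\mid\mathbf y^{\rm obs})\to0\quad\text{almost surely.}$$

By the first fact and martingale convergence, almost surely

$$\int|G_{\theta'}(t)-r|\,\Pi(d\theta'\mid\mathbf y^{\rm obs})\to|G_\theta(t)-r|\qquad\text{for all rational }t,r.$$

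Take $r$ close to $G_\theta(t)$, for $t$ in a finite grid that splits the continuous law $G_\theta$ into intervals of small probability. Monotonicity then gives

$$\int\|G_{\theta'}-G_\theta\|_\infty\,\Pi(d\theta'\mid\mathbf y^{\rm obs})\to0\quad\text{almost surely.}$$

Let $M_m$ be the posterior law in (3), and put $W_m=\{d_m(\mathbf y^{\rm new})-b_m(\theta)\}/a_m(\theta)$. For $\Pi$-almost every $\theta$, we have shown that almost surely

$$p_m=1-\int G_\theta\Big(\frac{W_m-b}{a}\Big)M_m(da,db)+o(1).$$

Under $\theta$, $W_m$ and $M_m$ are independent and each converges in distribution. The integral is a continuous function of the pair. So $p_m$ has a limit law, which is uniform by part (a). ∎

### A.5 Proof of Theorem 4

**Part (a).** Let $W^{\rm rep}$ and $W^{\rm new}$ be the values of $\{d_m(\cdot,\theta_0)-b_{m,0}\}/a_{m,0}$ on the replicate and the holdout. The local posterior draw $u=\sqrt m(\theta-\theta_0)$ is tight and independent of the holdout.

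Uniformly over bounded $u$, the remainder in the hypothesis is negligible under $\theta_0$, and by contiguity also under $\theta_u$. The constants $c_m(u)$ cancel, so

$$\{d_m(\mathbf y^{\rm rep},\theta)-d_m(\mathbf y^{\rm new},\theta)\}/a_{m,0}=W^{\rm rep}-W^{\rm new}+o_P(1).$$

By independence,

$$\limsup_m\Pr(|W^{\rm rep}-W^{\rm new}|\le\epsilon)\le\sup_t\{G(t+\epsilon)-G(t-\epsilon)\},$$

which tends to zero with $\epsilon$. The realized $p$-value therefore differs by $o(1)$ in $L^1$ from the HPC $p$-value for $d_m(\cdot,\theta_0)$. The latter is calibrated by Theorem 2(a).

**Part (b).** By the hypothesis and Pólya's theorem, $v\mapsto G_v$ is continuous in the supremum norm, and

$$P_{m,\theta_x}\{d_m(\cdot,\theta_u)\le t\}-G_{u-x}(t)\to0$$

uniformly in $t$ and in bounded $u,x$. Put $K=\mathrm E\,G_\xi$ with $\xi\sim N(0,\Sigma)$. This is a continuous distribution function.

For the replicate, take $u=X_m$ and $x=\sqrt m(\theta-\theta_0)$. The posterior law of $u-x$ tends to $N(0,\Sigma)$. So the conditional distribution function of $d_m(\mathbf y^{\rm rep},\hat\theta)$ tends uniformly to $K$, in probability. Hence

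$$p_{\rm hpc}=1-K\big(d_m(\mathbf y^{\rm new},\hat\theta)\big)+o_P(1).$$

For the holdout, take $u=X_m$ and $x=0$. Since $X_m\rightsquigarrow N(0,\Sigma)$ and is independent of the holdout, $d_m(\mathbf y^{\rm new},\hat\theta)\rightsquigarrow K$. The $p$-value is therefore asymptotically uniform. ∎
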